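# On the points and directions needed in second-order tests of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an upper semicontinuous function on an open convex subset of $\mathbf R^n$ is convex if its Schwarz derivative is nonnegative at almost every point in a dense set of directions and exceeds $-\infty$ at every point in $n$ independent directions. Both sets of directions may depend arbitrarily on the point. The second assumption can be weakened to a transversality condition along $C^1$ submanifolds of dimensions $0,\dots,n-1$, and for continuous functions none of these dimensions can be omitted. For locally Lipschitz functions satisfying this condition, Pastor's inequality between second-order derivatives becomes an equality of essential lower limits. We also determine which Lebesgue null $F_\sigma$ subsets of $\mathbf R^n$ may be left out of his tests based on the Clarke gradient.

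**Keywords:** generalized second-order directional derivative, Schwarz derivative, convexity, exceptional set.

**2020 Mathematics Subject Classification:** 26B25, 26A27, 49J52.

## 1. Introduction and preliminaries

Pastor [12] compared several generalized second-order directional derivatives of a locally Lipschitz function and showed that each of them characterizes convexity. Characterizations by other derivatives are given in [9, 10] and, more recently, in [13, 14]. The conditions in these results are imposed at all points.

Some reductions are known. By the viscosity characterization of convexity [1], it suffices in $\mathbf R^n$ to test a dense set of directions at every point. In one variable, the sign condition is needed only almost everywhere if the Schwarz derivative is never $-\infty$ (Theorem 1.2). This extends to $\mathbf R^n$ line by line, provided that the finiteness holds in a dense set of directions common to all points. An almost everywhere condition also suffices for semiconvex functions [8, 11]. The closest result in several variables that we know is due to Dinew and Dinew [4]: a subharmonic function that is plurisubharmonic off a closed null set is plurisubharmonic. Finally, exceptional sets for locally convex functions are studied in [15, 16, 18].

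Our aim is to prove an almost everywhere version of Pastor's results in $\mathbf R^n$ with no semiconvexity or subharmonicity assumed (Theorems 2.1 and 2.2). In their place we need only that the Schwarz derivative exceed $-\infty$ in suitable directions, at most $n$ at each point. No uniformity is required of the directions, of the bounds, or of the scales at which the bounds are attained. In Section 3 we use this to treat null $F_\sigma$ exceptional sets, which may be dense and may meet every segment.

In what follows, $X$ is a real normed space, $S_X$ is its unit sphere, and $\mathbf R^n$ carries the Euclidean norm $|\cdot|$. We write $\mathcal H^k$ for Hausdorff measure, $f^\circ$ for the Clarke directional derivative and $\partial_c f$ for the Clarke gradient [2]. All functions are real-valued, and
$$\Delta_yf(x)=f(x+y)+f(x-y)-2f(x).$$

**Definition 1.1.** The Schwarz derivative and the lower Schwarz derivative of $f$ at $x$ in the direction $h$ are
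$$f_S''(x)(h,h)=\limsup_{t\downarrow0}\frac{\Delta_{th}f(x)}{t^2},\qquad \underline f{}_S''(x)(h,h)=\liminf_{t\downarrow0}\frac{\Delta_{th}f(x)}{t^2}.$$

**Definition 1.2** (see [12]). Let $f$ be Lipschitz near $x$. For $t\ne0$ put
$$\delta f(y,t,h)=\inf\{t^{-1}\langle q-p,h\rangle: q\in\partial_cf(y+th),\ p\in\partial_cf(y)\}.$$
Then $f''(x)(h,h)$ and $f_+''(x)(h,h)$ are the lower limits of $\delta f(x,t,h)$ as $t\to0$ and as $t\downarrow0$, respectively, and
$$f^{**}(x)(h,h)=\liminf_{y\to x,\ t\downarrow0}\delta f(y,t,h).$$

Since $\delta f(y,-t,h)=\delta f(y,t,-h)=\delta f(y-th,t,h)$, we have
$$f^{**}(x)(h,h)\le f''(x)(h,h)=\min\{f''_+(x)(h,h),\,f''_+(x)(-h,-h)\}.\tag{1}$$
If $f$ is convex near $x$, all these numbers are nonnegative, because the subdifferential is monotone.

**Theorem 1.1** [12, Theorems 2.1 and 2.2]. *Let $f$ be locally Lipschitz on an open convex set $U\subset X$. Then $f''(x)(h,h)\le f''_S(x)(h,h)$ for all $x\in U$, $h\in X$. Moreover, $f$ is convex if and only if one, and then each, of $f^{**}$, $f''_+$, $f''$, $f''_S$ is nonnegative for all $x\in U$, $h\in S_X$.*

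**Theorem 1.2** (de la Vallée Poussin; see [19, Chapter IX]). *Let $f$ be continuous on an open interval and $f''_S\ge0$ almost everywhere. Suppose that $f''_S>-\infty$ outside a countable set, at whose points $\Delta_tf(x)/t\to0$ as $t\downarrow0$. Then $f$ is convex.*

The proofs rely on the next two theorems.

**Theorem 1.3** (Alexandrov; see [17, Theorem 13.51]). *Let $w:\mathbf R^n\to\mathbf R$ be convex. For almost every $p$, the gradient $\nabla w(p)$ exists and there is a symmetric matrix $B(p)$ such that*
$$w(p+\xi)=w(p)+\langle\nabla w(p),\xi\rangle+\tfrac12\langle B(p)\xi,\xi\rangle+o(|\xi|^2)$$
*and $B(p)$ is the derivative of $\nabla w$ at $p$ relative to the domain of $\nabla w$.*

**Theorem 1.4** (a case of [6, 3.1.16]). *Let $P$ be a subset of full measure of a ball in $\mathbf R^n$, and let $g:P\to\mathbf R^n$ be differentiable relative to $P$ at every point of $P$. For every $\varepsilon>0$, $g$ agrees with a $C^1$ map $\mathbf R^n\to\mathbf R^n$ outside a set of measure less than $\varepsilon$.*

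**Definition 1.3** [15]. A closed set $K\subset\mathbf R^n$ is *c-removable* if every continuous function on $\mathbf R^n$ that is locally convex on $\mathbf R^n\setminus K$ is convex.

The following result is used only in Example 3.1.

**Theorem 1.5** [16]. *If a Lipschitz function $\gamma:\mathbf R\to\mathbf R$ is not a difference of two convex functions on any open interval, then its graph is c-removable in $\mathbf R^2$.*

## 2. Almost everywhere characterizations of convexity

We begin with an elementary refinement of the inequality in Theorem 1.1.

**Proposition 2.1.** *If $f$ is Lipschitz near $x\in X$, then $f''(x)(h,h)\le\underline f{}''_S(x)(h,h)$ for every $h\in X$.*

**Proof.** Put $g(s)=f(x+sh)$. Whenever $g'(s)$ exists, it lies in the interval
$$[-f^\circ(x+sh,-h),\,f^\circ(x+sh,h)]=\langle\partial_cf(x+sh),h\rangle .$$
Let $c<f''(x)(h,h)$ and $p\in\partial_cf(x)$. Then $(g'(s)-\langle p,h\rangle)/s\ge c$ for almost every small $s\neq0$. Hence $g'(s)-g'(-s)\ge2cs$ for almost every small $s>0$. Integration gives $\Delta_{th}f(x)\ge ct^2$ for small $t>0$. ■

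**Definition 2.1.** A function $f$ on an open set $U\subset\mathbf R^n$ has *property* (T) if there is a countable set $Z\subset U$ satisfying the following conditions.

- **(T1)** For every $k\in\{0,\dots,n-1\}$ and every $k$-dimensional $C^1$ submanifold $M\subset U$, at $\mathcal H^k$-almost every $x\in M\setminus Z$ there is $h\notin T_xM$ with $f''_S(x)(h,h)>-\infty$.
- **(T2)** At every $x\in Z$ there is $h\ne0$ with $\limsup_{t\downarrow0}\Delta_{th}f(x)/t\ge0$.

For $k=0$, condition (T1) asks for one nonzero direction at each point outside $Z$. Property (T) holds with $Z=\emptyset$ if at every point $f''_S(x)(h,h)>-\infty$ for $n$ linearly independent vectors $h$. It is preserved when a quadratic polynomial is added to $f$.

In the next two lemmas, $R\subset\mathbf R^n$ is nonempty and compact, $u:R\to\mathbf R$ is lower semicontinuous, and
$$w(p)=\max_{x\in R}\,(\langle p,x\rangle-u(x)).\tag{2}$$
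The function $w$ is finite and convex, and every maximizer in (2) is a subgradient of $w$ at $p$. So if $\nabla w(p)$ exists, it is the only maximizer.

The idea of applying Theorem 1.3 to a conjugate function is taken from generic optimization [5]. The first lemma is a one-sided form of the relation between the Hessians of conjugate functions [3].

**Lemma 2.1.** *Let $p$ be a point as in Theorem 1.3, and suppose that $x=\nabla w(p)$ is an interior point of $R$. Then $\Delta_yu(x)\ge0$ for small $y$, and*
$$\lim_{t\downarrow0}\frac{\Delta_{tv}u(x)}{t^2}=+\infty\qquad\text{for every }v\notin\operatorname{range}B(p).$$

**Proof.** Since $x$ is a maximizer, $u(x\pm y)\ge u(x)\pm\langle p,y\rangle$. This gives the first assertion. For $\xi\in\ker B(p)$ and small real $t$, formula (2) and the expansion of $w$ yield
$$u(x+tv)\ge\langle p+t\xi,x+tv\rangle-w(p+t\xi)=u(x)+t\langle p,v\rangle+t^2\langle\xi,v\rangle+o(t^2).$$
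Adding the inequalities for $t$ and $-t$, we get
$$\liminf_{t\downarrow0}\frac{\Delta_{tv}u(x)}{t^2}\ge2\langle\xi,v\rangle .$$
If $v\notin\operatorname{range}B(p)=(\ker B(p))^\perp$, the right-hand side is unbounded above on $\ker B(p)$. ■

**Lemma 2.2.** *Let $P$ be a subset of full measure of a ball, consisting of points as in Theorem 1.3, and let $U$ be an open set containing $\nabla w(P)$. Then there are $k\in\{0,\dots,n\}$, a $k$-dimensional $C^1$ submanifold $M\subset U$ and a Borel set $K\subset M$ with $\mathcal H^k(K)>0$ such that every $x\in K$ satisfies*
$$x=\nabla w(p),\qquad T_xM=\operatorname{range}B(p)$$
*for some $p\in P$.*

**Proof.** By Theorem 1.4, $\nabla w$ agrees with a $C^1$ map $G$ on a subset of $P$ of positive measure. At the density points of this subset, $DG=B$.

A matrix of rank $k$ is injective on some $k$-dimensional coordinate subspace, and there are finitely many such subspaces. Hence we can find $k$, a $k$-dimensional subspace $V$ and a compact set $P_1\subset P$ of positive measure such that, on $P_1$, we have $G=\nabla w$ and $DG=B$, and $B$ has rank $k$ and is injective on $V$.

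If $k=0$, choose $p\in P_1$ and put $M=K=\{G(p)\}$.

Let $k\ge1$. By the Fubini theorem, $P_1$ meets some translate $a+V$ in a set of positive $\mathcal H^k$ measure. Let $p_0$ be a density point of that set relative to $a+V$. On a small open neighbourhood $O$ of $p_0$ in $a+V$, the map $G$ is a bi-Lipschitz $C^1$ embedding into $U$. Put $M=G(O)$ and $K=G(O\cap P_1)$. Then $\mathcal H^k(K)>0$. For $p\in O\cap P_1$ we have $T_{G(p)}M=B(p)V=\operatorname{range}B(p)$. ■

We can now describe how convexity fails. The set of contact points below is the one used in the Alexandrov–Bakelman–Pucci method and in Jensen's lemma [11]. In our situation it may have Lebesgue measure zero.

**Proposition 2.2.** *Let $f$ be upper semicontinuous on an open set $U\subset\mathbf R^n$, and let $Z\subset U$ be a countable set satisfying* (T2). *Suppose that $f$ is not convex on some segment in $U$ parallel to $h\ne0$. Then there exist a quadratic form $Q$ with $Q(h)<0$, a number $k\in\{0,\dots,n\}$, a $k$-dimensional $C^1$ submanifold $M\subset U$ and a Borel set $K\subset M\setminus Z$ with $\mathcal H^k(K)>0$ such that, for every $x\in K$,*
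$$\Delta_yf(x)\le Q(y)\quad\text{for all small }y,\tag{3}$$
$$\lim_{t\downarrow0}\frac{\Delta_{tv}f(x)}{t^2}=-\infty\quad\text{for all }v\notin T_xM.\tag{4}$$
*If* (T1) *also holds with this $Z$, then $k=n$, so that $K$ has positive Lebesgue measure.*

**Proof.** The statement is invariant under affine changes of variables and under adding affine functions to $f$. Write points as $(s,z)\in\mathbf R\times\mathbf R^{n-1}$. We may assume that $h$ is a multiple of $(1,0)$, that $[-1,1]\times\{0\}\subset U$, and that
$$f(\pm1,0)<0<f(s_0,0)\qquad\text{for some }s_0\in(-1,1).$$
Choose $\varepsilon>0$ with $f(\pm1,0)<-\varepsilon$. By upper semicontinuity, there is $\delta>0$ such that
$$R=[-1,1]\times\{|z|\le\delta\}\subset U$$
and $f(\pm1,z)<-\varepsilon$ for $|z|\le\delta$. Take $L>0$ with $L\delta^2>\varepsilon+\max_Rf$, and put
$$Q(s,z)=2(L|z|^2-\varepsilon s^2),\qquad u=\tfrac12Q-f\quad\text{on }R.$$
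Then $Q(h)<0$, the function $u$ is lower semicontinuous, $u(s_0,0)<0$, and $u>0$ on $\partial R$. Hence there is $\eta>0$ such that, for $|p|<\eta$, all maximizers in (2) are interior points of $R$. Note that
$$\Delta_yf=Q(y)-\Delta_yu.\tag{5}$$

Let $x\in Z\cap\operatorname{int}R$, and let $C_x$ be the set of all $p$ for which $x$ is a maximizer in (2). This set is convex. Suppose that it contains a closed ball with centre $p_0$ and radius $\rho>0$. Then
$$u(x+y)\ge u(x)+\langle p_0,y\rangle+\rho|y|$$
for small $y$. By (5), $\Delta_yf(x)\le Q(y)-2\rho|y|$, contrary to (T2). Thus $C_x$ has empty interior, and being convex, it is Lebesgue null.

Let $P$ consist of the points $p$ as in Theorem 1.3 that satisfy $|p|<\eta$ and belong to none of the countably many sets $C_x$. Then $P$ has full measure in the ball, and $\nabla w(P)\subset\operatorname{int}R\setminus Z$. Lemma 2.2 provides $k$, $M$ and $K$. Lemma 2.1 and (5) give (3) and (4). If $k<n$, then (4) contradicts (T1). ■

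For an extended real-valued function $\varphi$, let $\operatorname{ess\,liminf}_{y\to x}\varphi(y)$ be the supremum of all real $c$ such that $\varphi\ge c$ almost everywhere in some neighbourhood of $x$.

**Theorem 2.1.** *Let $f$ be locally Lipschitz on an open set $U\subset\mathbf R^n$ and have property* (T). *Then, for every $x\in U$ and $h\ne0$,*
$$f^{**}(x)(h,h)=\operatorname*{ess\,liminf}_{y\to x}f''(y)(h,h)=\operatorname*{ess\,liminf}_{y\to x}f''_S(y)(h,h).$$

**Proof.** The function $f^{**}(\cdot)(h,h)$ is lower semicontinuous by its definition. So (1) and Proposition 2.1 give both relations with $\le$ in place of $=$.

Suppose that $f''_S(y)(h,h)\ge c$ almost everywhere in an open ball $W\subset U$ centred at $x$. Take a linear functional $\ell$ with $\ell(h)=1$, and put $g=f-\frac c2\ell^2$. Then $g$ has property (T) on $W$, and $g''_S(y)(h,h)\ge0$ almost everywhere in $W$. By Proposition 2.2, $g$ is convex on all segments in $W$ parallel to $h$.

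Let $t>0$ and $y,y+th\in W$. The monotonicity of difference quotients along $h$ and the continuity of $g$ imply
$$g^\circ(y,h)\le\frac{g(y+th)-g(y)}t\le-g^\circ(y+th,-h).$$
Therefore $\delta g(y,t,h)\ge0$. Since $\partial_cf(y)=\partial_cg(y)+c\,\ell(y)\ell$, this means that $\delta f(y,t,h)\ge c$. Hence $f^{**}(x)(h,h)\ge c$. ■

We come to the main result.

**Theorem 2.2.** *Let $f$ be upper semicontinuous on an open convex set $U\subset\mathbf R^n$. Consider the condition*

(A) *for almost every $x\in U$, the set $\{h\in S_{\mathbf R^n}:f''_S(x)(h,h)\ge0\}$ is dense in $S_{\mathbf R^n}$.*

*The following statements are equivalent:*

- (a) *$f$ is convex;*
- (b) (A) *holds, and at every $x\in U$ there are $n$ linearly independent vectors $h$ with $f''_S(x)(h,h)>-\infty$;*
- (c) (A) *holds, and $f$ has property* (T).

*If $f$ is locally Lipschitz, the equivalence remains true when $f''_S$ is replaced by $f''$ or by $f^{**}$.*

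**Proof.** The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are clear.

Suppose that (c) holds and $f$ is not convex. Proposition 2.2 gives a set $K$ of positive Lebesgue measure and a quadratic form $Q$, negative at some vector, such that
$$f''_S(x)(v,v)\le Q(v)\qquad\text{for all }x\in K,\ v\in\mathbf R^n.$$
The set $\{v\in S_{\mathbf R^n}:Q(v)<0\}$ is nonempty and relatively open. This contradicts (A).

For the last assertion, (1) and Proposition 2.1 show that the modified conditions imply the original ones. A convex function satisfies the modified conditions. ■

For $n=1$, Theorem 2.2 contains Theorem 1.2.

**Remark 2.1.** Let $\sigma$ be the uniform probability measure on the sphere. If $k<n$ in Proposition 2.2, then (3), (4) and Fatou's lemma give
$$t^{-2}\int\Delta_{tv}f(x)\,d\sigma(v)\to-\infty\qquad(t\downarrow0,\ x\in K).$$
So at any point, the direction required in (T1) may be replaced by the assumption that this expression does not tend to $-\infty$. In particular, a real-valued subharmonic function on an open convex set that satisfies (A) is convex. This is the real counterpart of the result of [4].

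**Corollary 2.1.** *Let $f$ be continuous on an open convex subset $U$ of a normed space $X$. Suppose that a dense set of pairs $(a,b)\in U\times U$ has the following property: $a$ and $b$ lie in a finite-dimensional affine subspace $Y$ such that $f|_{U\cap Y}$ satisfies condition* (c) *of Theorem 2.2. Then $f$ is convex.*

**Proof.** The convexity inequality holds for these pairs by Theorem 2.2, and for all pairs by continuity. ■

Taking lines for $Y$ and using (1) and Proposition 2.1, we recover Theorem 1.1 in every normed space.

**Example 2.1.** The function $f(x)=-|x_1|$ satisfies (A), and $f''_S(x)(e_i,e_i)=0$ for all $x$ and $i=2,\dots,n$. Thus $n-1$ directions are not enough in (b). Also $f^{**}(0)(e_1,e_1)=-\infty$, while both essential lower limits in Theorem 2.1 are $0$.

The density in (A) cannot be dropped either. For a unit vector $e$ and small $\varepsilon>0$, the nonconvex function $|x|^2-(1+\varepsilon)\langle x,e\rangle^2$ fails the test only in directions close to $\pm e$.

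One might expect that only hypersurfaces matter in (T1). To disprove this we use a function of Takagi type. Let $N=10^6$, $0<\beta\le\frac13$, and define on $\mathbf R^m$
$$\psi(x)=\operatorname{dist}(x,\mathbf Z^m)^{1/2},\qquad F_\beta(x)=-\sum_{j\ge0}N^{-j\beta}\psi(N^jx),\qquad D=\bigcup_{j\ge0}N^{-j}\mathbf Z^m.$$

**Lemma 2.3.** *The function $F_\beta$ is bounded, nonconstant and $\beta$-Hölder. At every $x\notin D$, the inequality*
$$\limsup_{t\downarrow0}t^{-\beta}\Delta_{th}F_\beta(x)>0\tag{6}$$
*holds for a nonempty open set of vectors $h$, and for all $h\ne0$ if $m=1$. At almost every $x$, it holds for all $h\ne0$.*

**Proof.** The function $\psi$ is bounded, $|\psi(x)-\psi(x')|\le|x-x'|^{1/2}$, and $\psi(2x)\le\sqrt2\,\psi(x)$. Splitting the series where $N^j|x-x'|$ passes $1$, we obtain
$$|F_\beta(x)-F_\beta(x')|\le C|x-x'|^\beta.$$
Clearly $F_\beta$ is bounded, and it vanishes exactly on $\mathbf Z^m$.

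Fix $x\notin D$. Let $y_i$ be a shortest vector with $x+y_i\in N^{-i}\mathbf Z^m$, and put
$$\rho_i=N^i|y_i|=\operatorname{dist}(N^ix,\mathbf Z^m)>0.$$
For $j\ge i$, the $j$-th term of the series contributes to $\Delta_{y_i}F_\beta(x)$ the amount
$$N^{-j\beta}\big(2\psi(N^jx)-\psi(2N^jx)\big)\ge(2-\sqrt2)N^{-j\beta}\psi(N^jx)\ge0.$$
For $j<i$, its contribution has absolute value at most
$$2N^{-j\beta}(N^j|y_i|)^{1/2}\le2\rho_i^{1/2}N^{-i\beta}10^{j-i},$$
because $N^{1/2-\beta}\ge10$. Since $2-\sqrt2-\frac29>\frac13$, it follows that
$$\Delta_{y_i}F_\beta(x)\ge\tfrac13\rho_i^{1/2}N^{-i\beta}=\tfrac13\rho_i^{1/2-\beta}|y_i|^\beta.\tag{7}$$

If $\rho_i<1/(2N)$, then $\rho_{i+1}=N\rho_i$. Hence $\rho_i\ge1/(2N)$ for infinitely many $i$. Along a subsequence of these indices, $y_i/|y_i|$ converges to some $h_0$. By (7) and the Hölder estimate, (6) holds for all $h$ near $h_0$, with $t=|y_i|$. Property (6) is unchanged when $h$ is multiplied by a nonzero number, which settles the case $m=1$.

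Multiplication by $N$ is ergodic on $\mathbf R^m/\mathbf Z^m$. So for almost every $x$, every point of the torus is a cluster point of $(N^ix)$. Given such an $x$ and a unit vector $h$, choose a subsequence with $N^ix\to-h/4$ modulo $\mathbf Z^m$. Then $N^iy_i\to h/4$, and the preceding argument applies with $h_0=h$. ■

**Example 2.2.** Fix $k\in\{0,\dots,n-1\}$ and define $f(x,z)=F_{1/4}(x)$ on $\mathbf R^{n-k}\times\mathbf R^k$. This function is continuous, bounded and nonconstant, so it is not convex.

By Lemma 2.3, at almost every point $f''_S\ge0$ in all directions. At every point outside $D\times\mathbf R^k$, we have $f''_S=+\infty$ in an open set of directions. The set $D\times\mathbf R^k$ is $\mathcal H^j$-null for $j>k$. At its points, $f''_S=0$ in all directions from $\{0\}\times\mathbf R^k$, and this subspace is contained in no tangent space of dimension $j<k$.

Thus (T1) holds, with $Z=\emptyset$, for submanifolds of every dimension other than $k$. Consequently, no dimension can be omitted from (T1) in Theorem 2.2. For $k=0$, the choice $Z=D$ shows that (T2) cannot be omitted, and that in (b) one cannot disregard even a countable set of points.

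## 3. Exceptional sets

We now allow a set of points at which nothing is assumed. Here the derivatives of Definition 1.2 behave like the lower Schwarz derivative.

Let $\mathcal F$ denote either the class of continuous functions or the class of locally Lipschitz functions. We call a compact set $K\subset\mathbf R^n$ *$\mathcal F$-removable* if every function of class $\mathcal F$ on $\mathbf R^n$ that is locally convex off $K$ is convex. A c-removable compact set is $\mathcal F$-removable for both choices of $\mathcal F$.

**Theorem 3.1.** *Let $U\subset\mathbf R^n$ be open and convex, and let $E\subset U$ be a Lebesgue null $F_\sigma$ set. The following statements are equivalent:*

- (a) *every compact subset of $E$ is $\mathcal F$-removable;*
- (b) *$E$ is a countable union of $\mathcal F$-removable compact sets;*
- (c) *a function $f$ of class $\mathcal F$ on $U$ is convex whenever it satisfies* (A) *and, at every $x\in U\setminus E$, there are $n$ linearly independent vectors $h$ with $\underline f{}''_S(x)(h,h)>-\infty$;*
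- (d) *a function $f$ of class $\mathcal F$ on $U$ is convex whenever $\underline f{}''_S(x)(h,h)\ge0$ for all $x\in U\setminus E$ and $h\in S_{\mathbf R^n}$.*

*If $\mathcal F$ is the class of locally Lipschitz functions, they are also equivalent to*

- (e) *statement* (d) *with $\underline f{}''_S$ replaced by any one of $f''$, $f''_+$, $f^{**}$.*

**Proof.** The implication (a) $\Rightarrow$ (b) holds because $E$ is $\sigma$-compact, and (c) $\Rightarrow$ (d) holds because $E$ is null. The implication (d) $\Rightarrow$ (e) follows from (1) and Proposition 2.1.

Suppose that (a) fails. Then some nonconvex $f$ of class $\mathcal F$ on $\mathbf R^n$ is locally convex off a compact set $K\subset E$. Its restriction to $U$ is not convex, since otherwise $f$ would be locally convex everywhere. On $U\setminus E$ all the relevant derivatives of $f$ are nonnegative. Hence (d) fails, and in the Lipschitz case so does (e).

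It remains to prove (b) $\Rightarrow$ (c). Write $E=\bigcup_jK_j$, where the sets $K_j$ are compact and $\mathcal F$-removable, and let $f$ be as in (c). Let $\Sigma$ be the set of points of $U$ having no neighbourhood on which $f$ is convex. This set is relatively closed in $U$, and it suffices to show that it is empty.

Let $C_j$ consist of the points $x\in U$ with $\operatorname{dist}(x,\mathbf R^n\setminus U)\ge2/j$ for which there are unit vectors $h_1,\dots,h_n$ satisfying
$$|\det(h_1,\dots,h_n)|\ge1/j,\qquad\Delta_{th_i}f(x)\ge-jt^2\quad(0<t\le1/j,\ i=1,\dots,n).$$
Each $C_j$ is closed, since $f$ is continuous and the sphere is compact. By assumption, the sets $C_j$ cover $U\setminus E$.

Suppose that $\Sigma\ne\emptyset$. By the Baire theorem, there is an open ball $W\subset U$ such that $\Sigma\cap W$ is nonempty and is contained in some $C_j$ or in some $K_j$.

In the first case, $f|_W$ satisfies condition (b) of Theorem 2.2. Indeed, the required directions exist at the points of $\Sigma$ by the definition of $C_j$, and at the other points by local convexity. So $f$ is convex on $W$, a contradiction.

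In the second case, take $z\in\Sigma\cap W$ and a closed ball $W_0\subset W$ with centre $z$. Choose $L>0$ so large that the convex function
$$\kappa(x)=f(z)-1+L|x-z|$$
exceeds $f$ on $\partial W_0$. Put $g=\max\{f,\kappa\}$ on $W_0$ and $g=\kappa$ elsewhere. Then $g$ is of class $\mathcal F$ on $\mathbf R^n$ and is locally convex off $K_j$. It is not convex, because it agrees with $f$ near $z$. This contradicts the removability of $K_j$. ■

The last example gives a set to which Theorem 3.1 applies although it meets every segment. It also shows that, for continuous functions, the lower Schwarz derivative in (d) cannot be replaced by $f''_S$.

**Example 3.1.** Let
$$\gamma(x)=\tfrac12\sum_{j\ge1}8^{-j}\sin(4^jx).$$
Its derivative is a Weierstrass function. It satisfies $|\gamma'|\le\frac12$, is $\frac12$-Hölder, and is nowhere differentiable [7]. Hence $\gamma$ is not a difference of convex functions on any interval. With $D$ and $F_\beta$ as in Lemma 2.3 for $m=1$, put
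$$E=\{(x,y)\in\mathbf R^2: y-\gamma(x)\in D\ \text{ or }\ x-\gamma(y)\in D\}.$$
By Theorem 1.5, $E$ is a countable union of c-removable compact null sets. So all statements of Theorem 3.1 hold for $E$. The function $y-\gamma(x)$ is nonconstant on every nondegenerate segment and $D$ is dense, so $E$ meets every such segment.

Now consider the bounded continuous function
$$f(x,y)=F_{1/4}(y-\gamma(x))+F_{1/3}(x-\gamma(y)).$$
Let $(x,y)\notin E$ and $h=(h_1,h_2)\ne0$. The numbers
$$a=h_2-\gamma'(x)h_1,\qquad b=h_1-\gamma'(y)h_2$$
are not both zero. Since $\gamma(s+\tau)=\gamma(s)+\gamma'(s)\tau+O(|\tau|^{3/2})$, the Hölder estimates give
$$\Delta_{th}f(x,y)=\Delta_{at}F_{1/4}(y-\gamma(x))+\Delta_{bt}F_{1/3}(x-\gamma(y))+O(t^{3/8}).$$

If $a\ne0$, then by (6) the first term exceeds a positive multiple of $t^{1/4}$ along a sequence $t\downarrow0$, while the rest is $O(t^{1/3})$. If $a=0$, then the first term vanishes, and the second exceeds a positive multiple of $t^{1/3}$ along a sequence $t\downarrow0$.

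Thus $f''_S(x,y)(h,h)=+\infty$ at every point outside $E$ and in every direction. In particular $f$ is not constant. Being bounded, it is not convex.

**Remark 3.1.** The functions in Examples 2.2 and 3.1 are Hölder but not locally Lipschitz. We have not decided whether locally Lipschitz examples with the same properties exist, apart from the case $k=n-1$, which is covered by Example 2.1. In infinite-dimensional spaces, our results apply only through finite-dimensional sections, as in Corollary 2.1.

## References

[1] O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. **76** (1997), 265–288.

[2] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York 1983.

[3] J.-P. Crouzeix, *A relationship between the second derivatives of a convex function and of its conjugate*, Math. Programming **13** (1977), 364–365.

[4] S. Dinew and Ż. Dinew, *On a problem of Chirka*, Proc. Amer. Math. Soc. **150** (2022), 2115–2119.

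[5] D. Drusvyatskiy and A.S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc. **139** (2011), 2519–2527.

[6] H. Federer, *Geometric Measure Theory*, Springer, New York 1969.

[7] G.H. Hardy, *Weierstrass's non-differentiable function*, Trans. Amer. Math. Soc. **17** (1916), 301–325.

[8] F.R. Harvey and H.B. Lawson, Jr., *The AE theorem and addition theorems for quasi-convex functions*, preprint, 2013.

[9] L.R. Huang and K.F. Ng, *On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney*, Math. Oper. Res. **22** (1997), 747–753.

[10] V.I. Ivanov, *On lower bounds of the second-order Dini directional derivatives*, Annuaire Univ. Sofia Fac. Math. Inform. **96** (2004).

[11] R. Jensen, *The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations*, Arch. Rational Mech. Anal. **101** (1988), 1–27.

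[12] K. Pastor, *On relations among the generalized second-order directional derivatives*, Discuss. Math. Differ. Incl. Control Optim. **21** (2001), 235–247.

[13] V.T. Phat, *New characterizations of nonsmooth convex functions via generalized derivatives*, arXiv:2603.24951 (2026).

[14] V.T. Phat and R.T. Rockafellar, *Convexity characterizations of functions and sets via variational modulus of convexity*, arXiv:2611.39392 (2026).

[15] D. Pokorný and M. Rmoutil, *On removable sets for convex functions*, J. Math. Anal. Appl. **415** (2014), 803–815.

[16] *On removable sets for convex functions II*, preprint, arXiv:2612.18556 (2026).

[17] R.T. Rockafellar and R.J-B Wets, *Variational Analysis*, Springer, Berlin 1998.

[18] Jacek Tabor and Józef Tabor, *Extensions of convex and semiconvex functions and intervally thin sets*, J. Math. Anal. Appl. **365** (2010), 43–49.

[19] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, Cambridge 1959.
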